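\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\NN{\mathbb N}
\def\WW{\mathbb W}
\def\XX{\mathbb X}
\def\KK{\mathbb K}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\cD{\mathcal D}
\def\err{\mathsf{err}}
\def\dist{\mathsf{dist}}
\def\ol{\overline}

\title{Optimal Kernel Quadrature for Features with Prescribed Widths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cloninger, Le Gia and Mhaskar bound the eigenvalue error of kernel quadrature by the distance of the features from a linear space. We determine the best bound that such information can give. Consider bounded features on a probability space whose Kolmogorov widths in the uniform norm are at most $a_n$, and rules with $N$ nodes chosen without seeing the data. For every sequence $a_n\downarrow0$ we find the optimal error in the worst case over such features, up to absolute constant factors in the error and in $N$. We do this for deterministic rules and for the root mean square error of random rules. One unbiased random rule with positive weights attains both bounds, and the lower bounds allow signed weights. If $a_n=(n+1)^{-r}$ with $r>0$, the deterministic error has order $N^{-r}$. The random error has order $N^{-r-1/2}$ times $\log N$, $\log N\log\log N$ or $(\log N)^{r+1/2}$, according as $r<1/2$, $r=1/2$ or $r>1/2$.
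\end{abstract}

\maketitle

\section{Introduction}

A kernel method on $M$ data points works with an $M\times M$ Gram matrix, which is often too large to store. Suppose that the kernel is an average of products of features,
\begin{equation}\label{eq:kernel}
K(x,y)=\int_\WW G(w,x)\ol{G(w,y)}\,d\mu^*(w),\qquad x,y\in\XX .
\end{equation}
If the probability measure $\mu^*$ is replaced by a measure $\nu$ on $N$ nodes, only $N$ numbers per data point are needed. Independent random nodes \cite{RR} give an error of order $N^{-1/2}$ in each entry.

Cloninger, Le Gia and Mhaskar \cite[Theorem~2.1]{CLM} connect the error with approximation theory. Let every feature $G(\cdot,x)$ be bounded by $a_0$ and lie within uniform distance $\epsilon(V)$ of a linear space $V$. If $\nu$ integrates all products $P\ol Q$ with $P,Q\in V$ exactly, then no eigenvalue of any Gram matrix moves by more than
\begin{equation}\label{eq:CLM}
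4(1+|\nu|)\,M\,a_0\,\epsilon(V).
\end{equation}
This bound uses nothing about the features except how well they can be approximated, but it does not count nodes. For polynomials of given degree in a fixed number of variables, $O(\dim V)$ nodes suffice. For a general space, the products can span $(\dim V)^2$ dimensions, and Tchakaloff's theorem supplies about that many nodes. Thus, if spaces of dimension $n$ give accuracy $a_n$, then \eqref{eq:CLM} gives an error of order $Ma_0a_n$ with $n^2+1$ nodes.

We ask for the best conclusion that can be drawn from the sequence $a_0\ge a_1\ge\cdots\to0$. Put $\delta_i=a_{i-1}-a_i$ for $i\in\NN=\{1,2,\dots\}$. Call $S\subset\NN^2$ a \emph{lower set} if, together with $(i,j)$, it contains all $(i',j')$ with $i'\le i$ and $j'\le j$. Define
\begin{align}
\Phi_N&=\min_{S}\sum_{(i,j)\notin S}\delta_i\delta_j\min\Big\{1,\sqrt{\max(i,j)/N}\Big\},\label{eq:Phi}\\
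\Psi_N&=\frac1{\sqrt N}\min_{S}\sum_{(i,j)\notin S}\delta_i\delta_j\min\Big\{1,\sqrt{ij/N}\Big\},\label{eq:Psi}
\end{align}
where $S$ ranges over lower sets with at most $N$ elements. We prove that, in the worst case over feature maps, the optimal eigenvalue error is $M\Phi_N$ for deterministic rules and $M\Psi_N$ for random rules. Both statements hold up to absolute constant factors in the error and in $N$. The set $S$ records which products are integrated exactly, and the sum is the cost of the others.

\subsection{Related work}

\paragraph{\bf Quadrature features.}
Dao, De Sa and R\'e \cite{Dao} build deterministic Fourier features from Gaussian quadrature. Bach \cite{Bach} analyzes quadrature and random features through the eigenvalues of an integral operator. Our setting is that of \cite{CLM}, restricted to probability measures: the features are arbitrary, and one rule must serve every data set.

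\paragraph{\bf Discretization of integral norms.}
The diagonal case $x=y$ of our problem is the sampling discretization of the $L^2$ norm on a function class. The closest earlier results are those of Temlyakov \cite{T19,T22}. He obtains the rate $N^{-r}$, with equal weights, for classes whose entropy numbers in the uniform norm are $O(n^{-r})$ with $r<1/2$. By Carl's inequality this covers widths $O(n^{-r})$ in the same range. He obtains faster rates for classes that are closed under multiplication up to a constant. With unequal positive weights, we obtain $N^{-r}$ from the widths for every $r>0$, with no assumption on products.

\paragraph{\bf Quadrature and widths.}
The optimal quadrature error on a class is bounded by twice its width in the uniform norm \cite{Novak}. Control variates give random rules a further factor $N^{-1/2}$ \cite{Novak,Krieg}. One can apply these facts to the products of features, approximated on a hyperbolic cross. For widths $n^{-r}$ this gives $N^{-r}(\log N)^{r+1}$ and $N^{-r-1/2}(\log N)^{r+1}$. We show that neither bound is optimal. We know of no earlier two-sided result for general sequences of uniform widths.

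\paragraph{\bf Partial colouring.}
Our upper bound uses established methods from discrepancy theory. Removing a fixed fraction of the nodes at each step follows Matou\v sek \cite{Mat} and Reis and Rothvoss \cite{ReR}. Lovett and Meka \cite{LM} showed that a partial colouring can satisfy linearly many exact constraints, and Bansal \cite{Bansal} combined such constraints with a covariance bound. We generate the colouring by the Gaussian projection of Rothvoss \cite{Roth}. Random positive rules that are exact on a subspace are also studied in \cite{HOL,NSU}.

\subsection{Contributions}

Throughout, the features are bounded, $\mu^*$ is a probability measure, and the rules do not depend on the data.

\begin{enumerate}
\item \textbf{One rule with two guarantees.} We construct an unbiased random rule with $O(N)$ nodes and positive weights. Every realization has error $O(M\Phi_N)$ on all data sets. On each fixed data set, its root mean square error is $O(M\Psi_N)$.

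\item \textbf{Matching lower bounds for every sequence.} For each $N$ we construct feature maps showing that both guarantees are optimal up to absolute constants in the error and in $N$, even among signed rules.

\item \textbf{Explicit rates.} For widths $n^{-r}$, the rate $N^{-r/2}$ that follows from \eqref{eq:CLM} improves to $N^{-r}$. Randomization gains a further $N^{-1/2}$, apart from a logarithmic factor that we determine for every $r$. For widths $\exp(-n^\beta)$, the combination of \eqref{eq:CLM} with Tchakaloff's theorem is already optimal up to a constant factor in the number of nodes.
\end{enumerate}

The lower bounds concern the worst feature map with the given widths. Particular maps, such as Fourier or ReLU features, can admit better rules.

Section~\ref{sec:main} states the two theorems and proves the upper bounds. Section~\ref{sec:lower} constructs the extremal feature maps. Section~\ref{sec:rates} evaluates $\Phi_N$ and $\Psi_N$ for polynomial and exponential widths.

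\section{Main results}\label{sec:main}

\subsection{Set up}

Let $(\WW,\mu^*)$ be a probability space and $\XX$ a nonempty set. A \emph{feature map} is a function $G:\WW\times\XX\to\CC$ such that each $G(\cdot,x)$ is bounded and measurable. We write $\|\cdot\|$ for the uniform norm on $\WW$ and $|\cdot|$ for the Euclidean norm. For a space $V$ of bounded measurable functions, put
\[
\epsilon(V)=\sup_{x\in\XX}\inf_{P\in V}\|G(\cdot,x)-P\|,\qquad d_n(G)=\inf_{\dim V\le n}\epsilon(V).
\]
The $d_n(G)$ are the Kolmogorov widths, and $d_0(G)=\sup_x\|G(\cdot,x)\|$. Fix a nonincreasing sequence $a=(a_n)_{n\ge0}$ tending to zero. Let $\mathcal G(a)$ be the class of feature maps, on any probability space, with $d_n(G)\le a_n$ for all $n\ge0$.

A \emph{rule with $N$ nodes} is a real linear combination $\nu$ of at most $N$ point masses on $\WW$. Replacing $\mu^*$ by $\nu$ in \eqref{eq:kernel} defines $K(\nu;x,y)$. Fix any $M\ge1$. For $X=(x_1,\dots,x_M)\in\XX^M$, let $\KK=[K(x_i,x_j)]$ and $\widehat\KK=[K(\nu;x_i,x_j)]$. Let $\sigma_j$ and $\tau_j$ be their eigenvalues in nonincreasing order, and put
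\[
\err(\nu;X)=\frac1M\max_{1\le j\le M}|\sigma_j-\tau_j| .
\]
The optimal deterministic and random errors are
\[
E_N(a)=\sup_{G\in\mathcal G(a)}\inf_\nu\sup_X\err(\nu;X),\qquad
R_N(a)=\sup_{G\in\mathcal G(a)}\inf_{\nu\text{ random}}\sup_X\big(\EE\,\err(\nu;X)^2\big)^{1/2},
\]
where $\nu$ has $N$ nodes. Both $\Phi_N$ and $\Psi_N$ are nonincreasing in $N$. Comparing summands shows that $\Psi_N\le\Phi_N$. Until Section~\ref{sec:rates}, the letters $c,C$ denote positive absolute constants that may change from line to line. We take $C$ to be an integer.

\subsection{Main theorems}

\begin{theorem}\label{th:upper}
Let $G\in\mathcal G(a)$ and $N\ge1$. There is a random probability measure $\nu$ with at most $CN$ nodes such that, for all $x,y\in\XX$, we have $\EE K(\nu;x,y)=K(x,y)$ and
\begin{align}
|K(x,y)-K(\nu;x,y)|&\le C\Phi_N\quad\text{for every realization of }\nu,\label{eq:sure}\\
\big(\EE|K(x,y)-K(\nu;x,y)|^2\big)^{1/2}&\le C\Psi_N.\label{eq:rms}
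\end{align}
Consequently $E_{CN}(a)\le C\Phi_N$ and $R_{CN}(a)\le C\Psi_N$.
\end{theorem}

\begin{theorem}\label{th:lower}
For every $N\ge1$,
\[
E_N(a)\ge c\,\Phi_{CN},\qquad R_N(a)\ge c\,\Psi_{CN}.
\]
Each bound is attained by a real feature map, depending on $a$ and $N$, on a set of at most $CN$ points with the uniform measure.
\end{theorem}

The last assertion of Theorem~\ref{th:upper} follows from \eqref{eq:sure}, \eqref{eq:rms} and the Hoffman--Wielandt inequality
\[
\sum_j|\sigma_j-\tau_j|^2\le\|\KK-\widehat\KK\|_{\rm F}^2 .
\]
The same two-sided bounds therefore hold if $\max_j|\sigma_j-\tau_j|$ is replaced by the spectral or Frobenius norm of $\KK-\widehat\KK$. They also hold for the discrepancy $(\sum_j|\sigma_j-\tau_j|^2)^{1/2}$ tabulated in \cite{CLM}.

We begin by reducing $a$ to a sequence of levels along which dimensions at least double and errors at least halve. Put $n_0=0$. For $k\ge1$ let $\alpha_k=a_{n_{k-1}}$, and let $n_k$ be the least element of $\{1,2,4,\dots\}$ with $n_k>n_{k-1}$ and $a_{n_k}\le\alpha_k/2$. This notation is used for the rest of the paper.

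\begin{lemma}\label{lem:levels}
We have $\alpha_{k+1}\le\alpha_k/2\le a_{\lfloor n_k/2\rfloor}$. If $\varphi:\NN^2\to[0,\infty)$ is nondecreasing in each variable, then
\begin{equation}\label{eq:levels}
\sum_{i,j}\delta_i\delta_j\varphi(i,j)\le\sum_{k,l}\alpha_k\alpha_l\varphi(n_k,n_l)\le16\sum_{i,j}\delta_i\delta_j\varphi(2i,2j).
\end{equation}
\end{lemma}

\begin{proof}
The inequality $\alpha_{k+1}\le\alpha_k/2$ holds by definition. The inequality $a_{\lfloor n_k/2\rfloor}\ge\alpha_k/2$ follows from monotonicity if $\lfloor n_k/2\rfloor\le n_{k-1}$, and from the minimality of $n_k$ otherwise.

It suffices to prove \eqref{eq:levels} in one variable, with $4$ in place of $16$. The left inequality holds because $\sum_{n_{k-1}<i\le n_k}\delta_i\le\alpha_k$. For the right inequality we may assume, by linearity, that $\varphi$ is the indicator of $[t,\infty)$. Let $k$ be the least index with $n_k\ge t$. Then
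\[
\sum_{l\ge k}\alpha_l\le2\alpha_k\le4a_{\lfloor n_k/2\rfloor}=4\sum_{2i>n_k}\delta_i\le4\sum_{2i\ge t}\delta_i.\qedhere
\]
\end{proof}

The next lemma provides the colouring. Its proof uses the formula for the divergence of a projection onto a polyhedron, familiar from statistics \cite{TT}.

\begin{lemma}\label{lem:colour}
Let $H\subset\RR^n$ be a subspace of codimension at most $n/16$, and let $\gamma$ be a standard Gaussian vector in $\RR^n$. Let $\zeta$ be the point of $H\cap[-1,1]^n$ nearest to $16\gamma$, and let $F=\#\{i:|\zeta_i|<1\}$. Then $\EE F\le n/8$. Moreover, for $v\in\CC^n$ and $t>0$,
\begin{equation}\label{eq:subg}
\EE|\langle\zeta,v\rangle|^2\le256|v|^2,\qquad \PP\big(|\langle\zeta,v\rangle|>t|v|\big)\le4e^{-t^2/512}.
\end{equation}
\end{lemma}

\begin{proof}
The map $\gamma\mapsto\zeta$ is odd and $16$-Lipschitz. The Gaussian Poincar\'e and concentration inequalities, applied to real and imaginary parts, give \eqref{eq:subg}.

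Near almost every point, projection onto a polytope coincides with orthogonal projection onto the affine hull of the face whose relative interior contains the image. Here that face is parallel to
\[
\{u\in H:u_i=0\text{ whenever }|\zeta_i|=1\},
\]
which has dimension at least $F-n/16$. Gaussian integration by parts now gives
\[
16\,\EE(F-n/16)\le\EE\operatorname{div}\zeta=\EE\langle\gamma,\zeta\rangle\le\EE\sum_i|\gamma_i|\le n.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:rule}
Let $\mu$ be a probability measure on a finite set, and let $N\ge1$. Let $W,U_1,U_2,\dots$ be spaces of complex functions on this set, with $\dim W\le N$ and $\dim U_k\le2n_k$. There is a random probability measure $\nu$ with at most $128N$ nodes and $\EE\nu=\mu$ that has the following properties.
\begin{enumerate}
\item[(a)] Every realization satisfies $\int h\,d\nu=\int h\,d\mu$ for all $h\in W$.
\item[(b)] Every realization satisfies, for all $k,l$ and all $u\in U_k$, $v\in U_l$,
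\[
\Big|\int u\ol v\,d(\nu-\mu)\Big|\le C\min\Big\{1,\sqrt{\max(n_k,n_l)/N}\Big\}\|u\|\|v\| .
\]
\item[(c)] For every function $h$, we have $\EE|\int h\,d(\nu-\mu)|^2\le CN^{-1}\dist_{L^2(\mu)}(h,W)^2$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{One step.} Let $\rho$ be a probability measure with $m>128N$ atoms. Let $w_1,\dots,w_n$ be the atoms whose masses $\rho_i$ are at most $2/m$, so that $n\ge m/2$. Define $H\subset\RR^n$ by
\[
\sum_i\zeta_i=0,\qquad\sum_i\zeta_i\rho_i=0,\qquad\sum_i\zeta_i\rho_ih(w_i)=0\quad(h\in W).
\]
Its codimension is at most $2N+2\le n/16$. Take $\zeta$ from Lemma~\ref{lem:colour}, and obtain $\rho'$ from $\rho$ by multiplying the mass of $w_i$ by $1+\zeta_i$. Then $\rho'$ is a probability measure that gives the same integrals as $\rho$ on $W$. For every function $h$,
\begin{equation}\label{eq:light}
\int h\,d(\rho'-\rho)=\sum_i\zeta_i\rho_ih(w_i),\qquad\sum_i|\rho_ih(w_i)|^2\le\frac2m\int|h|^2d\rho .
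\end{equation}

The unit ball of $U_k$ in the uniform norm has a $1/4$-net of at most $9^{4n_k}$ points. The norm of a sesquilinear form on $U_k\times U_l$ is at most twice its maximum modulus on the two nets. Apply \eqref{eq:subg} and \eqref{eq:light} to products of net points, with $t=C\sqrt{n_k+n_l}$. Since $n_k\ge k$, a union bound shows that, with probability at least $3/4$,
\begin{equation}\label{eq:step}
\Big|\int u\ol v\,d(\rho'-\rho)\Big|\le C\sqrt{\frac{n_k+n_l}{m}}\,\|u\|\|v\|\qquad\text{for all }k,l,\ u\in U_k,\ v\in U_l .
\end{equation}
By Markov's inequality, $F\le n/4$ with probability at least $1/2$.

Condition on both events. Their intersection has probability at least $1/4$ and is invariant under $\gamma\mapsto-\gamma$. Under the conditional law we therefore have
\begin{equation}\label{eq:stepvar}
\EE\rho'=\rho,\qquad\EE\Big|\int h\,d(\rho'-\rho)\Big|^2\le\frac Cm\int|h|^2d\rho .
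\end{equation}
Let $n_\pm$ count the coordinates of $\zeta$ equal to $\pm1$. Then $n_++n_-\ge3n/4$, and $\sum_i\zeta_i=0$ gives $n_+-n_-\le n/4$. Hence $n_-\ge n/4$, and $\rho'$ has at most $7m/8$ atoms.

\emph{Iteration.} Put $L_s=128N(8/7)^s$. Start from $\mu$, which has at most $L_{s_0}$ atoms for some $s_0$. For $s=s_0-1,\dots,0$, perform the step if the current measure has more than $L_s$ atoms, and do nothing otherwise. The final measure $\nu$ has at most $128N$ atoms and satisfies (a).

Summing \eqref{eq:step} gives the square root bound in (b). The other bound in (b) holds because $\mu$ and $\nu$ are probability measures.

The successive measures form a martingale, so $\EE\int|h|^2d\rho=\int|h|^2d\mu$ at every stage. By orthogonality of the increments and \eqref{eq:stepvar},
\[
\EE\Big|\int h\,d(\nu-\mu)\Big|^2\le\frac CN\int|h|^2d\mu .
\]
By (a), we may first subtract any element of $W$ from $h$. This proves (c).
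\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Suppose first that $\WW$ is finite. We may discard points of measure zero.

\emph{Decomposition of the features.} Put $V_0=\{0\}$. Choose $V_k$ with $\dim V_k\le n_k$ and $\epsilon(V_k)\le2a_{n_k}=2\alpha_{k+1}$. If $a_{n_k}=0$, the span of the features is such a space. Put $U_k=V_k+V_{k-1}$. Taking differences of best approximations, we write each feature as a uniformly convergent series
\[
f=\sum_{k\ge1}f_k,\qquad f_k\in U_k,\qquad\|f_k\|\le3\alpha_k .
\]

\emph{The exactly integrated space.} Let $S_1$ and $S_2$ attain the minima in \eqref{eq:Phi} and \eqref{eq:Psi}. Define
\[
S=\{(i,j):(\lceil i/2\rceil,\lceil j/2\rceil)\in S_1\cup S_2\},\qquad\mathcal I=\{(k,l):(n_k,n_l)\notin S\}.
\]
Then $S$ is a lower set with at most $8N$ elements. The right inequality in \eqref{eq:levels} gives
\begin{align}
\sum_{\mathcal I}\alpha_k\alpha_l\min\big\{1,\sqrt{\max(n_k,n_l)/N}\big\}&\le C\Phi_N,\label{eq:cost1}\\
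\sum_{\mathcal I}\alpha_k\alpha_l\min\big\{1,\sqrt{n_kn_l/N}\big\}&\le C\sqrt N\,\Psi_N.\label{eq:cost2}
\end{align}

Let $W_{kl}$ be the span of the products $u\ol v$ with $u\in U_k$ and $v\in U_l$. Its dimension is at most $4n_kn_l$. For $(k,l)\notin\mathcal I$, the integer boxes $(n_k/2,n_k]\times(n_l/2,n_l]$ are disjoint subsets of $S$, each with at least $n_kn_l/4$ elements. So these $W_{kl}$ together span at most $128N$ dimensions.

Let $\mathcal I_0=\{(k,l)\in\mathcal I:n_kn_l<N\}$, and let $\Pi_{kl}$ be the orthogonal projection of $L^2(\mu^*)$ onto $W_{kl}$. Put
\[
\mathsf A=\sum_{\mathcal I_0}\frac{\alpha_k\alpha_l}{\sqrt{n_kn_l}}\,\Pi_{kl},\qquad\Gamma=\sum_{\mathcal I_0}\alpha_k\alpha_l\sqrt{n_kn_l}.
\]
The operator $\mathsf A$ is positive semidefinite, with trace at most $4\Gamma$. Let $W$ be spanned by the $W_{kl}$ with $(k,l)\notin\mathcal I$ and by the first $N$ eigenvectors of $\mathsf A$ (all of them, if there are fewer). Apply Proposition~\ref{prop:rule} with $129N$ in place of $N$.

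\emph{The two estimates.} Let $f,g$ be features, and expand $f\ol g=\sum_{k,l}f_k\ol{g_l}$. The terms outside $\mathcal I$ are integrated exactly. Property (b) and \eqref{eq:cost1} bound the remaining terms and give \eqref{eq:sure}.

If $u\in L^2(\mu^*)$ is a unit vector orthogonal to $W$, then $\langle\mathsf Au,u\rangle\le4\Gamma/N$. By the Cauchy--Schwarz inequality,
\[
\Big|\Big\langle\sum_{\mathcal I_0}f_k\ol{g_l},u\Big\rangle\Big|\le9\sum_{\mathcal I_0}\alpha_k\alpha_l\|\Pi_{kl}u\|_{L^2}\le9\,\Gamma^{1/2}\langle\mathsf Au,u\rangle^{1/2}\le\frac{18\Gamma}{\sqrt N}.
\]
Each term in $\mathcal I\setminus\mathcal I_0$ has norm at most $9\alpha_k\alpha_l$. Hence \eqref{eq:cost2} gives $\dist_{L^2}(f\ol g,W)\le C\sqrt N\Psi_N$, and (c) gives \eqref{eq:rms}.

\emph{General spaces.} Suppose that $\Psi_N>0$. Since $a_n\to0$, the features form a totally bounded set. So $\WW$ has a finite measurable partition such that every product $f\ol g$ of features oscillates by at most $\Psi_N$ on each cell. Move the mass of each cell to one of its points, and apply the finite case. Then replace each node by an independent sample from $\mu^*$ conditioned on its cell. The resulting rule has mean $\mu^*$, and each error changes by at most $2\Psi_N\le2\Phi_N$.

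If $\Psi_N=0$, then $a_{\lfloor\sqrt N\rfloor}=0$, because a lower set with at most $N$ elements contains no $(i,i)$ with $i>\sqrt N$. The products of features then span at most $N$ dimensions. Tchakaloff's theorem \cite{BT} says that the integrals of $D$ real integrable functions are reproduced by a probability measure with at most $D+1$ atoms. This gives an exact rule.
\end{proof}

\section{Extremal feature maps}\label{sec:lower}

\subsection{Definitions}

Let $\WW=\{-1,1\}^p$ with the uniform measure, and put $m=2^p$. Define integers $p_k$ and a set of levels $\Lambda$ by
\[
m_k=2^{p_k}=\min\{m,\max\{1,n_k/8\}\},\qquad\Lambda=\{l:n_l\ge8\}.
\]
Note that $n_k\le8m_k$ whenever $m_k<m$. Fix functions $\varepsilon_l:\WW\to\{-1,1\}$ for $l\in\Lambda$, to be chosen later. Call a pair $(f,g)$ \emph{admissible} if
\[
f=\sum_{k\ge1}\alpha_kf_k,\qquad g=\sum_{l\in\Lambda}\alpha_l\varepsilon_lg_l,\qquad\|f_k\|\le1,\quad\|g_l\|\le1,
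\]
where $f_k$ depends only on the first $p_k$ coordinates and $g_l$ only on the last $p_l$ coordinates. The $f_k$ and $g_l$ may be complex. Let $\XX$ consist of the functions $(f+g)/8$ for which they are all real, and set $G(w,x)=x(w)$.

We check that $G\in\mathcal G(a)$. The terms of level at most $k$ span one dimension if $n_k<8$, and at most $n_k/8+n_k/4$ dimensions otherwise. In both cases the dimension is at most $\lfloor n_k/2\rfloor+1$. Given $n\ge0$, take the least $k\ge1$ with $n\le\lfloor n_k/2\rfloor$. The levels below $k$ then span at most $n$ dimensions. By Lemma~\ref{lem:levels}, the remaining levels contribute at most $\alpha_k/2\le a_n$ to the norm of $(f+g)/8$.

For a rule $\nu$, regard $\lambda=\mu^*-\nu$ as a vector in $\RR^\WW$, and put
\[
\cD(f,g)=\sum_{w\in\WW}f(w)g(w)\lambda_w .
\]
For $X=(x,\dots,x)$, both Gram matrices are multiples of the all-ones matrix. Hence $\err(\nu;X)\ge|\cD(x,x)|/2$, where the factor $1/2$ covers the case $K(\nu;x,x)<0$. For a real admissible pair and $x_\pm=(f\pm g)/8$,
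\[
\cD(f,g)=16\big(\cD(x_+,x_+)-\cD(x_-,x_-)\big).
\]
Splitting into real and imaginary parts, we find for each admissible pair eight data sets $X_1,\dots,X_8$, independent of $\nu$, with
\begin{equation}\label{eq:polar}
|\cD(f,g)|\le32\sum_{i=1}^8\err(\nu;X_i).
\end{equation}
It therefore suffices to bound $\cD$ from below on admissible pairs.

\subsection{Deterministic rules}

We choose the signs $\varepsilon_l$ independently for different levels. This prevents the same $N$ weights from cancelling the errors at all levels at once. The next lemma makes this precise.

\begin{lemma}\label{lem:distance}
There is an absolute integer $B_0\ge200$ with the following property. Let $Y_1,\dots,Y_D$ be independent random variables, each a linear combination of independent uniform signs, with variances in $[1/2,1]$. Let $0<b_i\le1$, and suppose that $B=\sum_ib_i\ge B_0m$. For every subspace $Z\subset\RR^D$ of dimension at most $m$,
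\[
\PP\Big(\min_{z\in Z}\sum_ib_i|Y_i-z_i|\le\frac B{200}\Big)<2^{-m}.
\]
\end{lemma}

\begin{proof}
Write $\|z\|_b=\sum_ib_i|z_i|$. By Jensen's inequality, $\EE e^{b_i|Y_i|}\le(2\sqrt e)^{b_i}$. Hence $\PP(\|Y\|_b>2B)\le e^{-4B/5}$.

Since $\EE Y_i^4\le3(\EE Y_i^2)^2$, the Paley--Zygmund inequality gives $\PP(|Y_i|\ge1/2)\ge1/12$. By symmetry, $\PP(|Y_i-z_i|\ge1/2)\ge1/24$ for every fixed $z_i$. Apply Hoeffding's inequality to the weighted indicators of these events, using $\sum_ib_i^2\le B$. For each fixed $z$ we get
\[
\PP(\|Y-z\|_b\le B/96)\le e^{-B/1152}.
\]
The ball of radius $3B$ in $(Z,\|\cdot\|_b)$ has a $(B/200)$-net of at most $1201^m$ points. So the probability in the lemma is at most $e^{-4B/5}+1201^me^{-B/1152}$. This is less than $2^{-m}$ if $B_0$ is large enough.
\end{proof}

\begin{proof}[Proof of the first bound in Theorem~\ref{th:lower}]
Choose $p$ with $4N\le m<8N$, and put
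\[
N'=300B_0m,\qquad\theta=\frac{\Phi_{N'}}{9B_0m}.
\]
We may assume that $\theta>0$. We shall choose the signs so that every rule with $N$ nodes satisfies $\sup|\cD(f,g)|\ge m\theta/2$, where the supremum is over admissible pairs. By \eqref{eq:polar}, this proves the bound.

\emph{Step 1: errors on cells.} Partition $\WW$ according to the first $p_k$ and the last $p_l$ coordinates. This partition $\mathcal P_{kl}$ has $D_{kl}=\min\{m,m_km_l\}$ cells of equal size. Put
\[
b_{kl}=\frac{\alpha_k\alpha_l}{D_{kl}}\sqrt{\frac{m_l}m},\qquad
e_l(Q)=\frac m{\sqrt{|Q|}}\sum_{w\in Q}\varepsilon_l(w)\lambda_w .
\]
A \emph{selection} is a finite set $\mathcal J\subset\NN\times\Lambda$ in which each second coordinate occurs at most once. We claim that, for every selection,
\begin{equation}\label{eq:cells}
\sup|\cD(f,g)|\ge\frac1{\sqrt2}\sum_{(k,l)\in\mathcal J}b_{kl}\sum_{Q\in\mathcal P_{kl}}|e_l(Q)| .
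\end{equation}
For a fixed real $f$, the best choice of $g$ gives
\[
\cD(f,g)=\sum_{l\in\Lambda}\alpha_l\sum_R\Big|\sum_{w\in R}f(w)\varepsilon_l(w)\lambda_w\Big|,
\]
where $R$ runs over the $m_l$ classes determined by the last $p_l$ coordinates. Let the $m_k$ values of each $f_k$ be independent uniform signs, independently for all $k$.

Fix $(k,l)\in\mathcal J$. Each $R$ consists of $D_{kl}/m_l$ cells of $\mathcal P_{kl}$, on which $f_k$ takes independent values. Average out the other levels of $f$ by Jensen's inequality, then use the Khinchin and Cauchy--Schwarz inequalities. This gives
\[
\EE\Big|\sum_{w\in R}f(w)\varepsilon_l(w)\lambda_w\Big|\ge\frac{\alpha_k}{\sqrt2}\sqrt{\frac{m_l}{D_{kl}}}\sum_{Q\subset R}\Big|\sum_{w\in Q}\varepsilon_l(w)\lambda_w\Big| .
\]
Since $|Q|=m/D_{kl}$, summation proves \eqref{eq:cells}.

\emph{Step 2: two alternatives.} We show that at least one of the following holds.
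\begin{enumerate}
\item[(i)] Some $(k,l)\in\NN\times\Lambda$ has $D_{kl}=m$ and $b_{kl}\ge\theta$.
\item[(ii)] Some selection has $\sum_{\mathcal J}D_{kl}\min\{1,b_{kl}/\theta\}\ge2B_0m$.
\end{enumerate}
Suppose that both fail. For $l\in\Lambda$, let $\kappa(l)$ be the least $k$ with $b_{kl}<\theta$. Apply the failure of (ii) to the pairs $(\kappa(l)-1,l)$ and then to the pairs $(\kappa(l),l)$. Since (i) also fails, we obtain
\begin{equation}\label{eq:fail}
\sum_{l:\,\kappa(l)>1}m_{\kappa(l)-1}m_l\le2B_0m,\qquad\sum_{l\in\Lambda}\alpha_{\kappa(l)}\alpha_l\sqrt{m_l/m}\le2B_0m\theta,
\end{equation}
and every term of the first sum is less than $m$.

Let $S$ be the union of $[1,8]^2$, the rectangles $[1,8m_{\kappa(l)-1}]\times[1,8m_l]$ with $\kappa(l)>1$, and their transposes. This is a lower set with at most $64+256B_0m\le N'$ elements. If $k\le l$ and $(n_k,n_l)\notin S$, then $l\in\Lambda$ and $k\ge\kappa(l)$. Also $\min\{1,n_l/N'\}\le m_l/m$. The left inequality in \eqref{eq:levels} and \eqref{eq:fail} now give
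\[
\Phi_{N'}\le2\sum_{l\in\Lambda}\sum_{k\ge\kappa(l)}\alpha_k\alpha_l\sqrt{m_l/m}\le8B_0m\theta .
\]
This contradicts the definition of $\theta$.

\emph{Step 3: choice of signs.} In case (i) the cells are single points. At least $3m/4$ of them are not nodes, and each of these has $|e_l(Q)|=1$. So \eqref{eq:cells} gives $\sup|\cD|\ge m\theta/2$ for any signs.

In case (ii), choose all $\varepsilon_l(w)$ independently and uniformly. Fix $T\subset\WW$ with $|T|=N$, and condition on the signs at points of $T$. For every rule supported on $T$,
\[
e_l(Q)=Y_{l,Q}-z_{l,Q},\qquad Y_{l,Q}=|Q|^{-1/2}\sum_{w\in Q\setminus T}\varepsilon_l(w).
\]
The vector $z$ depends linearly on $(\lambda_w)_{w\in T}$, so it lies in a fixed space of dimension at most $N$. The variables $Y_{l,Q}$, for $(k,l)\in\mathcal J$ and $Q\in\mathcal P_{kl}$, are independent.

Keep only the cells with $|Q\cap T|\le|Q|/2$. Since $N\le m/4$, these are at least half of the cells of each partition, and their variables have variances in $[1/2,1]$. Give them the weights $\min\{1,b_{kl}/\theta\}$, discarding zero weights. The total weight is at least $B_0m$.

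By Lemma~\ref{lem:distance}, outside an event of probability less than $2^{-m}$, the double sum in \eqref{eq:cells} exceeds $\theta B_0m/200\ge m\theta$ for all rules supported on $T$. There are at most $2^m$ sets $T$, so one choice of signs works for all of them.
\end{proof}

\subsection{Random rules}

Here we need a product $fg$ with many large Fourier coefficients. For $A\subset\{1,\dots,p\}$, write $\chi_A(w)=\prod_{j\in A}w_j$ and $\widehat h(A)=\int h\chi_A\,d\mu^*$. For an integer interval $I\subset\{1,\dots,p\}$, put
\[
\phi_I(w)=\prod_{j\in I}\frac{1+\mathrm iw_j}{\sqrt2}.
\]
Each factor has modulus one and has square $\mathrm iw_j$. Hence, for all $I$, $J$ and $A$,
\begin{equation}\label{eq:phase}
\mathrm i^{-|A|}\,\widehat{\phi_I\phi_J}(A)\ge0 .
\end{equation}
If $I$ and $J$ are disjoint and $A\subset I\cup J$, the left side equals $2^{-(|I|+|J|)/2}$. Thus the $\phi_I$ are bounded, and Fourier coefficients never cancel in a positive combination of their pairwise products.

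\begin{lemma}\label{lem:fourier}
Let all $\varepsilon_l$ equal $1$, and put $N'=2^{11}m$ and $\theta=\Psi_{N'}$. There is an admissible pair with $|\widehat{fg}(A)|\ge\theta$ for at least $m/10$ sets $A$.
\end{lemma}

\begin{proof}
Suppose not. Then $\theta>0$. Call $(k,l)\in\NN\times\Lambda$ \emph{large} if $m_km_l\ge m$, and \emph{small} otherwise.

\emph{Large pairs.} Let $\mathcal M$ be the set of minimal large pairs in the coordinatewise order. No two of them share a first coordinate or a second coordinate. Since $p-p_k\le p_l$ for a large pair, the functions
\[
f=\sum_{(k,l)\in\mathcal M}\alpha_k\phi_{(0,p_k]},\qquad g=\sum_{(k,l)\in\mathcal M}\alpha_l\phi_{(p_k,p]}
\]
form an admissible pair. By \eqref{eq:phase}, every Fourier coefficient of $fg$ has modulus at least $m^{-1/2}\sum_{\mathcal M}\alpha_k\alpha_l$. This number must be less than $\theta$. Every large pair lies above a minimal one, and $\alpha_{k+1}\le\alpha_k/2$. Therefore
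\begin{equation}\label{eq:large}
\sum_{\rm large}\alpha_k\alpha_l\le4\sum_{\mathcal M}\alpha_k\alpha_l\le4\sqrt m\,\theta .
\end{equation}

\emph{Small pairs.} Now take the admissible pair
\[
f=\sum_{k\ge1}\alpha_k\phi_{(0,p_k]},\qquad g=\sum_{l\in\Lambda}\alpha_l\phi_{(p-p_l,p]}.
\]
A small pair has the nonempty \emph{gap} $I_{kl}=(p_k,p-p_l]$, and $2^{-|I_{kl}|}=m_km_l/m$. For a nonempty interval $I$, define
\[
\omega(I)=\sum_{\substack{(k,l)\ \rm small\\ I_{kl}\subset I}}\frac{\alpha_k\alpha_l}{\sqrt{m_km_l}} .
\]
Let $A$ be a uniformly random subset of $\{1,\dots,p\}$. Call the maximal intervals of its complement \emph{runs}. A gap avoids $A$ exactly when it lies in a run. So \eqref{eq:phase} gives
\[
|\widehat{fg}(A)|\ge Y:=\sum_{I\text{ a run}}\min\{\omega(I),\theta\}.
\]

An interval $I$ is a run with probability $\pi_I\ge2^{-|I|}/4$. Two distinct intervals that overlap or are adjacent cannot both be runs. If exactly one point separates them, both are runs with probability $2\pi_I\pi_J$. Otherwise the two events are independent. Hence
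\[
\EE Y^2\le\theta\,\EE Y+2(\EE Y)^2 .
\]
If $\EE Y\ge2\theta$, the Paley--Zygmund inequality gives $\PP(Y\ge\theta)\ge1/10$, contrary to our assumption. Thus $\EE Y<2\theta$, and
\begin{equation}\label{eq:runs}
\sum_I2^{-|I|}\min\{\omega(I),\theta\}\le8\theta .
\end{equation}

\emph{A lower set.} Call $I$ \emph{heavy} if $\omega(I)\ge\theta$. For each heavy interval $I=(s,p-t]$, take the rectangle $[1,2^{s+3}]\times[1,2^{t+3}]$, which has $64m2^{-|I|}$ elements. Let $S$ be the union of these rectangles, their transposes, and $[1,8]^2$. By \eqref{eq:runs}, this lower set has at most $64+1024m\le N'$ elements.

If $k\le l$ and $(n_k,n_l)\notin S$, then $l\in\Lambda$, and the pair $(k,l)$ is either large, or small with a gap that is not heavy. For pairs of the second kind, \eqref{eq:runs} gives
\[
\sum\alpha_k\alpha_l\sqrt{n_kn_l}\le8m\sum_{I\text{ not heavy}}2^{-|I|}\omega(I)\le64m\theta .
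\]
Combining this with \eqref{eq:large} and the left inequality in \eqref{eq:levels}, we get
\[
\theta=\Psi_{N'}\le2\Big(\frac{4\sqrt m\,\theta}{\sqrt{N'}}+\frac{64m\theta}{N'}\Big)<\frac\theta4 ,
\]
a contradiction.
\end{proof}

We also use the following case of the Hanson--Wright inequality \cite{RV}. If $\Pi$ is an orthogonal projection of rank $d$ and $\varepsilon$ is a vector of independent uniform signs, then
\begin{equation}\label{eq:HW}
\PP\big(|\Pi\varepsilon|^2\le d/2\big)\le2e^{-cd}.
\end{equation}

\begin{proof}[Proof of the second bound in Theorem~\ref{th:lower}]
Choose $p$ with $C_1N\le m<2C_1N$, where $C_1\ge20$ is a large absolute constant. Take $f,g,\theta$ from Lemma~\ref{lem:fourier}. Let $H\subset\RR^\WW$ be the span of the $\chi_A$ with $|\widehat{fg}(A)|\ge\theta$, and let $\Pi_H$ be the orthogonal projection onto $H$.

For $T\subset\WW$ with $|T|=N$, let $\Pi_T$ be the orthogonal projection onto $\{u\in H:u|_T=0\}$. Its rank is at least $m/10-N\ge m/20$. There are at most $(em/N)^N$ sets $T$. If $C_1$ is large enough, \eqref{eq:HW} and a union bound give one sign function $\varepsilon$ with
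\[
|\Pi_T\varepsilon|^2\ge m/40\qquad\text{for all }T.
\]

Define the feature map by taking $\varepsilon_l=\varepsilon$ for all $l$. For $\xi\in\WW$, let $\xi w$ denote the coordinatewise product. The functions $f_\xi(w)=f(\xi w)$ and $g_\xi(w)=\varepsilon(w)g(\xi w)$ form an admissible pair, and
\[
\cD(f_\xi,g_\xi)=\sum_A\widehat{fg}(A)\,\chi_A(\xi)\sum_w\chi_A(w)\varepsilon(w)\lambda_w .
\]
If the rule is supported on $T$, then $\Pi_T(\varepsilon\lambda)=\Pi_T\varepsilon/m$. Parseval's identity therefore gives
\[
\frac1m\sum_\xi|\cD(f_\xi,g_\xi)|^2\ge\theta^2m\,|\Pi_H(\varepsilon\lambda)|^2\ge\frac{\theta^2}m|\Pi_T\varepsilon|^2\ge\frac{\theta^2}{40}.
\]

This holds for every rule with $N$ nodes. We finish by Bakhvalov's averaging argument (see \cite{Novak}). For a random rule, taking expectations shows that $\EE|\cD(f_\xi,g_\xi)|^2\ge\theta^2/40$ for some fixed $\xi$. By \eqref{eq:polar} and Minkowski's inequality, some fixed data set has root mean square error at least $c\theta\ge c\Psi_{CN}$.
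\end{proof}

\section{Polynomial and exponential widths}\label{sec:rates}

In this section $N$ is large, and constants may depend on $r$ or $\beta$.

\begin{cor}\label{cor:poly}
Let $a_n=(n+1)^{-r}$ with $r>0$. Then $E_N(a)\asymp N^{-r}$, and
\[
R_N(a)\asymp N^{-r-1/2}\cdot
\begin{cases}
\log N,&r<1/2,\\
\log N\,\log\log N,&r=1/2,\\
(\log N)^{r+1/2},&r>1/2.
\end{cases}
\]
\end{cor}

\begin{proof}
By Theorems~\ref{th:upper} and~\ref{th:lower}, it suffices to prove these orders for $\Phi_N$ and $\Psi_N$. We have $\delta_i\asymp i^{-r-1}$.

A lower set with at most $N$ elements contains no pair with $j>N$. Hence $\Phi_N\ge a_0a_N$. For the upper bound put $b=1+1/(2r)$ and
\[
S=\{(i,j):\min(i,j)^b\max(i,j)\le cN\}.
\]
Since $b>1$, this lower set has at most $N$ elements when $c$ is small. For fixed $j$, the sum of $\delta_i$ over $i\le j$ with $(i,j)\notin S$ is at most $C(j/N)^{r/b}$. Therefore
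\[
\Phi_N\le2a_0a_N+C\sum_{j\le N}j^{-r-1}(j/N)^{r/b+1/2}\le CN^{-r},
\]
because $r/b+1/2>r$.

For $\Psi_N$, consider the shells $2^{s-1}<ij\le2^s$. The $s$th shell has order $s2^s$ elements, and $\delta_i\delta_j\asymp2^{-(r+1)s}$ on it. The lower set $\{ij\le cN/\log N\}$ has at most $N$ elements. Conversely, every set of at most $N$ elements misses at least half of each shell with $2^s\ge CN/\log N$. Thus
\[
\sqrt N\,\Psi_N\asymp\sum_{2^s\ge N/\log N}s\,2^{-rs}\min\big\{1,\sqrt{2^s/N}\big\}.
\]
If $r>1/2$, the first terms dominate. If $r<1/2$, the terms with $2^s\asymp N$ dominate. If $r=1/2$, there are order $\log\log N$ terms of size $N^{-1/2}\log N$, followed by a geometric tail. These three cases give the stated orders.
\end{proof}

The rate $N^{-r}$ cannot be proved by approximating the products of features from a single space of dimension $O(N)$. Indeed, apply Proposition~\ref{prop:rule}(c) to the feature map that is extremal for random rules with $128N$ nodes. It shows that the products have $N$th width at least $cN^{-r}\log N$, even in $L^2(\mu^*)$.

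\begin{cor}\label{cor:exp}
Let $a_n=\exp(-n^\beta)$ with $\beta>0$. Then
\[
\exp(-CN^{\beta/2})\le R_N(a)\le E_N(a)\le\exp(-cN^{\beta/2}).
\]
\end{cor}

\begin{proof}
Put $n=\lfloor\sqrt N\rfloor$. The choice $S=[1,n]^2$ gives $\Phi_N\le2a_0a_n$. A lower set with at most $N$ elements misses all pairs with $i,j>n$, so $\Psi_N\ge N^{-1/2}a_n^2$. Now apply Theorems~\ref{th:upper} and~\ref{th:lower}.
\end{proof}

For the analytic features on the sphere $\mathbb S^q$ considered in \cite{CLM}, polynomials give widths $O(\exp(-cn^{1/q}))$ and quadrature error $O(\exp(-cN^{1/q}))$. Corollary~\ref{cor:exp} shows that widths of this type alone guarantee only the exponent $1/(2q)$. The better exponent comes from the fact that products of polynomials span few dimensions.

\section{Conclusion}

For bounded features on a probability space, we have found the worst-case error of data-independent kernel quadrature for every prescribed bound on the uniform widths, up to absolute constants in the error and in the number of nodes. Exact integration of all products from one space is optimal for widths $\exp(-n^\beta)$. For widths $n^{-r}$, its general guarantee $N^{-r/2}$ improves to $N^{-r}$ and no further. A random rule can keep this guarantee in every realization and gain almost $N^{-1/2}$ in root mean square on each fixed data set. The construction requires nearly optimal approximating spaces, and we have not studied the cost of finding them.

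\end{document}
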